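# Optimal robust objectives without prior knowledge of scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed losses, Catoni's replacement for the empirical risk is tuned using the variance σ² of the loss, which a learner does not know. Estimating the scale from the data affects the bias, and can produce an objective that rewards larger losses. We determine what the missing information costs. For finite variance, we give an explicit monotone objective with no scale parameter whose error in each direction exceeds $\sigma\sqrt{\delta^{-2/n}-1}$ with probability at most δ, for every sample size $n$ and every δ. This is smaller than Catoni's bound for known variance. A variant attains the known-variance minimax failure probability up to a universal factor. More generally, a guarantee expressed through convex moments is attainable at every sample size if and only if no pair of distributions rules it out asymptotically. With only $p<2$ moments, ignorance of the scale has a strictly positive cost, and we find the exact optimal constant. For the minimizer of our objective we prove an oracle inequality with optimal exponents.

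## 1 Introduction

A learner compares predictors through an estimate of their risk. When losses are heavy-tailed, the sample mean is unreliable, and it is natural to minimize a robust estimate instead. Catoni's M-estimator [4] is very accurate, and Brownlees et al. [3] showed that its minimizer generalizes well. Both results use a scale parameter set from a bound on the variance of the loss.

Holland and Ikeda [9] point out that such a bound is rarely available. They estimate a scale for each candidate predictor, accept that the resulting objective is biased, and prove consistency for a new target parameter. Their work leaves a basic question open. Must an objective that uses no prior information be a worse guide to the risk, and if so, by how much?

We answer this question by characterizing the attainable guarantees. With finite variance, nothing is lost beyond a universal factor in the failure probability. With fewer moments, the leading term of the error must grow. In both cases the best objective can be chosen monotone in the losses.

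Section 2 reviews earlier work. Section 3 constructs the objective and a descent routine, and section 4 states the results. Section 5 concludes, and all proofs are in Appendix A.

## 2 Background and contributions

**Related work** Given the variance σ² and $n>2\log(1/\delta)$, Catoni [4] estimates a mean to within

$$
\sigma\sqrt{\frac{2\log(1/\delta)}{n-2\log(1/\delta)}}, \tag{1}
$$

failing with probability at most δ on each side. Bhatt et al. [1] extend this to a known $p$th moment, and van Parys and Zwart [21] use convex analysis to derive optimal estimators for a given moment class. The principle that two-point testing bounds are nearly attained over a known convex class goes back to Donoho and Liu [7] and Juditsky and Nemirovski [10].

For unknown variance, Catoni [4] and Devroye et al. [6] recover the leading constant $\sqrt2$ under a kurtosis bound. The latter also show that under finite variance alone, a sub-Gaussian estimator must depend on δ. Lee and Valiant [13] remove the kurtosis assumption and obtain $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$, as both δ and $\log(1/\delta)/n$ tend to zero. Their estimator is also optimal up to constant factors under lower moments [12]. Sun [20] fits location and scale jointly, and finite-sample bounds for that estimator appear in [23]. Variants of the median of means [16] and the trimmed mean [17] are monotone, and reach the constant $\sqrt2$ under further conditions on the distribution. Excess risk bounds for robust risk minimizers are developed in [3, 14]. To our knowledge, neither the minimax failure probability under unknown variance nor the optimal constant under an unknown $p$th moment has been determined.

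We borrow three ingredients. Our weights are those of empirical likelihood [18]. The function we minimize over them is the second-moment coherent risk [11], familiar from distributionally robust optimization [8]. Our main probabilistic tool is a maximal inequality conjectured by Wang and Zhao [22] and proved by Ming, Shen and Wang [15].

**Our contributions**

- An explicit monotone objective that improves on (1) for every $n$ and δ without knowing the variance (Theorem 3).
- The minimax failure probability up to a universal factor, which is the same for known and unknown variance (Theorem 4).
- A necessary and sufficient condition for a guarantee based on convex moments to be attainable (Theorem 6).
- The exact optimal constant for an unknown $p$th moment, which exceeds the known-scale constant for every $p\in(1,2)$ (Theorem 7).
- An oracle inequality for the minimizer, with lower bounds that apply to any rule for selecting a candidate (Theorem 8).

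## 3 A robust objective with no scale parameter

**The learning task** We observe independent copies $z_1,\dots,z_n$ of $z$. A candidate $h\in\mathcal H$ incurs a loss $l(h;z)$, such as its squared prediction error, with mean $L(h)$ and standard deviation $\sigma(h)$. An objective is a statistic $T:\mathbb R^n\to\mathbb R$ applied to the losses:

$$
\widehat L(h):=T\big(l(h;z_1),\dots,l(h;z_n)\big).
$$

We write $x=(x_1,\dots,x_n)$ for a vector of losses. Call $T$ *equivariant* if $T(ax+b\mathbf 1)=aT(x)+b$ for all $a>0$ and $b\in\mathbb R$, so that it encodes no prior scale. Call $T$ *monotone* if it is non-decreasing in each $x_i$. Both properties are among the axioms of Bickel and Lehmann [2] for a measure of location.

**A difficulty with estimated scales** Plugging a scale estimate into an M-estimator secures equivariance, but it can destroy monotonicity.

*Example 1 (Larger losses, smaller objective).* In the experiments of [9], the objective is the root θ of $\sum_i\psi((x_i-\theta)/s)$, where ψ is the Gudermannian and $s$ is the median absolute deviation about the sample mean. For losses $(b,3,3,3,3,4,4)$ with $0\le b<1$, the scale is $(1-b)/7$. At $b=0$ the objective exceeds 3, because $2\psi(7)>\psi(21)$. As $b\uparrow1$ it tends to the median, which is 3. Raising the first loss therefore lowers the objective. ■

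**Deriving the objective** Fix levels $\delta,\delta'\in(0,1)$ for over-estimation and under-estimation. The default is $\delta'=\delta$. Put

$$
\lambda:=(\delta\delta')^{-1/(2n)},\qquad c:=\sqrt{\lambda^2-1},
$$

$$
\mathcal W_\delta:=\Big\{w\in[0,1]^n:\ \sum_iw_i\le1,\ \prod_i(nw_i)\ge\delta\Big\}.
$$

Our objective is

$$
\boxed{\;T_{\delta,\delta'}(x):=\min_{m\in\mathbb R,\ w\in\mathcal W_\delta}\Big\{m+\lambda\Big(\sum_iw_i(x_i-m)_+^2\Big)^{1/2}\Big\}.\;} \tag{2}
$$

It is visibly monotone and equivariant. Informally, minimizing over $w$ discounts large losses, while minimizing over $m$ leaves a premium of about $c$ standard deviations. With the default levels, these effects cancel to first order on well-behaved data.

**Algorithm 1** Re-weighted descent for (2)

> Start from any $h\in\mathcal H$, with $(m,w)$ minimizing (2) at $h$. Repeat:
> 1. With $w$ fixed, minimize $m+\lambda\big(\sum_iw_i(l(h;z_i)-m)_+^2\big)^{1/2}$ over $(h,m)$.
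> 2. Set $b_i\leftarrow(l(h;z_i)-m)_+^2$, and minimize $\sum_iw_ib_i$ over $w\in\mathcal W_\delta$.

Both steps minimize the same function, so its value never increases. Step 1 is a convex problem when the class and the loss are convex.

**Computing the key quantities** For $b\ne0$, the Karush–Kuhn–Tucker conditions solve step 2 by

$$
w_i=\frac{\delta^{1/n}\prod_j(\tau+b_j)^{1/n}}{n(\tau+b_i)},
$$

where $\tau\ge0$ is the least value for which $\sum_iw_i\le1$. This sum is non-increasing in τ, so bisection applies.

Evaluating (2) then requires a search over $m$. The AM–GM inequality gives $\sum_iw_i\ge\delta^{1/n}$, so for $m<\min_ix_i$ the expression in braces is at least

$$
\min_ix_i+\big((\delta')^{-1/(2n)}-1\big)\big(\min_ix_i-m\big).
$$

It is always at least $m$, with equality at $m=\max_ix_i$. Hence the search is over a bounded interval, the minimum is attained, and $\min_ix_i\le T_{\delta,\delta'}(x)\le\max_ix_i$.

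## 4 Analysis of accuracy

### 4.1 Preliminaries

Let $X_1,\dots,X_n$ be independent with law $P$, mean $\mu=\mu(P)$ and standard deviation $\sigma=\sigma(P)$. We write $T$ for $T(X_1,\dots,X_n)$. For $E\in[0,\infty)^n$ and $t\in[0,1]$, define

$$
I_E(t):=\sum_i\log(1-t+tE_i).
$$

The first assertion below is due to [15]. We reproduce its short proof in the appendix.

**Lemma 2 (Maximal inequality).** *Let $E_1,\dots,E_n$ be independent and non-negative, with means at most 1, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\max_{t\in[0,1]}I_E(t)<\log(1/\delta)$. On this event there is a $w\in\mathcal W_\delta$ with $\prod_i(nw_i)>\delta$ and $\sum_iw_iE_i\le1$.*

### 4.2 Losses with finite variance

**Theorem 3 (Accuracy without the variance).** *For all $n\ge1$, all $\delta,\delta'\in(0,1)$ and every $P$ with finite variance,*

$$
\mathbf P\{T_{\delta,\delta'}>\mu+c\sigma\}\le\delta,\qquad
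\mathbf P\{T_{\delta,\delta'}<\mu-c\sigma\}\le\delta',
$$

*where $c=\sqrt{(\delta\delta')^{-1/n}-1}$.*

Take $\delta'=\delta$ and write $u=2\log(1/\delta)/n$. Our radius is $\sigma\sqrt{e^u-1}$. Catoni's radius (1) is $\sigma\sqrt{u/(1-u)}$, which is larger whenever it is defined.

At radius $c\sigma$, Theorem 3 gives failure probability $(1+c^2)^{-n/2}$ on each side. The next result shows that this exponential rate is optimal, and identifies the remaining factor. Let

$$
\pi_n(c):=\frac{(1+c^2)^{-n/2}}{1+c\sqrt n}.
$$

**Theorem 4 (Minimax failure probability).** *There is a universal constant $C$ such that the following hold for all $n\ge1$ and $0<c\le1$.*

*(a) Some monotone equivariant $T$ satisfies $\mathbf P\{|T-\mu|>c\sigma\}\le C\pi_n(c)$ for every $P$ with finite variance.*

*(b) Every estimator $T$ satisfies $\mathbf P\{|T-\mu|>c\}\ge\pi_n(c)/C$ for some $P$ with variance 1.*

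Let Φ be the standard Normal distribution function. For each $0<y\le n^{1/4}$, part (a) gives a statistic with

$$
\sup_P\,\mathbf P\{|T-\mu|>y\sigma/\sqrt n\}\le C'(1-\Phi(y)),
$$

where $C'$ is universal. Up to this factor, it does as well on every finite-variance distribution as the sample mean does on Gaussian data.

### 4.3 Attainable guarantees

We now allow the error radius to depend on the unknown distribution in a much more general way.

**Definition 5 (Tolerance).** A *tolerance* is a functional

$$
r(P)=\inf_{\varphi\in\mathcal F}\mathbf E_P\,\varphi(X),
$$

where $\mathcal F$ is a non-empty family of convex functions $\varphi:\mathbb R\to[0,\infty)$, each satisfying $\varphi(x)/|x|\to\infty$ as $|x|\to\infty$.

For example, let $p>1$, $q=p/(p-1)$ and $\tau_p(P):=\min_m\|X-m\|_p$. For $A>0$, the functional $A\tau_p$ is the tolerance generated by

$$
\varphi(x)=A\Big(\frac{|x-m|^p}{p\,s^{p-1}}+\frac sq\Big),\qquad m\in\mathbb R,\ s>0. \tag{3}
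$$

Note that $\tau_2=\sigma$. Finite sums and arbitrary infima of tolerances are again tolerances, so the definition also covers adaptation to the number of moments.

For finitely supported laws, the Chernoff information is

$$
D(P,P'):=-\log\inf_{0<t<1}\sum_yP(y)^tP'(y)^{1-t}.
$$

**Theorem 6 (Two distributions are the only obstruction).** *For a tolerance $r$ and $\varepsilon>0$, the following are equivalent.*

*(i) All finitely supported $P,P'$ with $D(P,P')<\varepsilon$ satisfy $|\mu(P)-\mu(P')|\le r(P)+r(P')$.*

*(ii) For every $n$ there is a monotone statistic $T_n$ such that, whenever $r(P)<\infty$,*

$$
\mathbf P\{T_n>\mu+r(P)\}\le e^{-n\varepsilon},\qquad
\mathbf P\{T_n<\mu-r(P)\}\le e^{-n\varepsilon}. \tag{4}
$$

*(iii) Some sequence of estimators satisfies, for each finitely supported $P$,*

$$
\limsup_{n\to\infty}n^{-1}\log\mathbf P\{|T_n-\mu|>r(P)\}\le-\varepsilon.
$$

*If $\mathcal F$ is closed under the maps $\varphi\mapsto a\varphi((\cdot-b)/a)$ with $a>0$ and $b\in\mathbb R$, then $T_n$ in (ii) can also be taken equivariant.*

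Thus a pointwise asymptotic guarantee always upgrades to a uniform one at every sample size, with the same radius, the same exponent and no prefactor. Requiring monotonicity costs nothing.

### 4.4 Losses with infinite variance

Fix $p\in(1,2)$ and $q=p/(p-1)$, and let $\nu(P):=\|X-\mu\|_p$. Let $A_p(\varepsilon)$ be the infimum of those $A$ for which, at every $n$, some estimator satisfies (4) with $r=A\nu$. For $u>0$, define

$$
G_b(u):=\frac{|1-u|^q}{\big(b^{1-p}+(1-b)^{1-p}u\big)^{q-1}},\qquad
H_t(u):=t+(1-t)u-u^{1-t},
$$

and set

$$
a_p:=\Big(\sup_{0<b<1}\ \inf_{0<t<1}\ \sup_{u\ne1}\frac{G_b(u)}{H_t(u)}\Big)^{1/q},\qquad
\kappa_p:=\sqrt p\,(2-p)^{1/p-1/2}.
$$

**Theorem 7 (The cost of an unknown scale).** *As $\varepsilon\to0$,*

$$
A_p(\varepsilon)=(a_p+o(1))\,\varepsilon^{1/q},
$$

*and this is achieved by monotone equivariant statistics. If ν is known, then radius $(\kappa_p+o(1))\nu\varepsilon^{1/q}$ suffices. For every $p\in(1,2)$, we have $\kappa_p<a_p\le4^{1/q}$.*

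The known-scale statement follows [1] and is included for comparison. At $p=3/2$ we have $\kappa_p<1.092$ and $a_p>1.23$. Since sample size scales with the $q$th power of the constant, not knowing the scale costs over 40% more observations in this regime.

### 4.5 Performance of the minimizer

Monotonicity lets us pass from a finite class to an infinite one by bracketing. Say that $\mathcal H$ has *$M$ lower brackets of width η* if there are $g_1,\dots,g_M\in L_2$ such that each $h$ admits a $g_j\le l(h;\cdot)$ with $\|l(h;\cdot)-g_j\|_2\le\eta$. A class of $M$ candidates with finite variances qualifies with $\eta=0$. The learner does not need to know the brackets.

**Theorem 8 (Oracle inequality).** *Suppose $\mathcal H$ has $M$ lower brackets of width η. Use the objective $T_{\delta,\delta/M}$, and fix $h^*\in\mathcal H$. With probability at least $1-2\delta$, every $\widehat h\in\mathcal H$ with $\widehat L(\widehat h)\le\widehat L(h^*)$ satisfies*

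$$
L(\widehat h)\le L(h^*)+c\big(\sigma(\widehat h)+\sigma(h^*)\big)+\eta\sqrt{1+c^2}, \tag{5}
$$

*where $c=\sqrt{(M/\delta^2)^{1/n}-1}$.*

*Conversely, consider (5) with $\eta=0$, with $h^*$ the risk minimizer, and with a general $c>0$. There are classes on which every selection rule fails, for some distribution, with probability at least*

- *$1/2$, given $M\ge3$ candidates and $c^2<(M/2)^{1/n}-1$;*
- *$\pi_n(c)/C$, given two candidates and $c\le1$.*

Hence neither the exponent of $M$ nor that of δ in the formula for $c$ can be improved.

## 5 Concluding remarks

A learner without prior information about scale need not give up on estimating the risk. Under finite variance, a monotone equivariant objective is essentially as accurate as any estimator that is told the variance. Under fewer moments there is a real cost, and a two-point comparison determines it.

Some limits remain. Algorithm 1 is a descent method, and we do not claim that it finds a global minimum. Theorem 8 assumes no margin condition and gives no fast rates. The constant in Theorem 4 is large, so (2) is the objective to use in practice. Finding the exact minimax failure probability under unknown variance is an open problem.

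## References

[1] Bhatt, S., Fang, G., Li, P., and Samorodnitsky, G. (2022). Nearly optimal Catoni's M-estimator for infinite variance. In *ICML*.

[2] Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Annals of Statistics*, 3(5).

[3] Brownlees, C., Joly, E., and Lugosi, G. (2015). Empirical risk minimization for heavy-tailed losses. *Annals of Statistics*, 43(6).

[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4).

[5] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4).

[6] Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6).

[7] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2).

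[8] Duchi, J. C. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3).

[9] Holland, M. J. and Ikeda, K. (2017). Robust regression using biased objectives. *Machine Learning*, 106.

[10] Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, 37(5A).

[11] Krokhmal, P. (2007). Higher moment coherent risk measures. *Quantitative Finance*, 7(4).

[12] Lee, J. C. H., McKelvie, W., Song, M., and Valiant, P. (2025). All-purpose mean estimation over ℝ: optimal sub-Gaussianity with outlier robustness and low moments performance. In *ICML*.

[13] Lee, J. C. H. and Valiant, P. (2021). Optimal sub-Gaussian mean estimation in ℝ. In *FOCS*. arXiv:2011.08384.

[14] Mathieu, T. and Minsker, S. (2019). Excess risk bounds in robust empirical risk minimization. arXiv:1910.07485.

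[15] Ming, J., Shen, Y., and Wang, R. (2026). Optimized combination of independent or simultaneous e-values. Preprint.

[16] Minsker, S. (2023). Efficient median of means estimator. In *COLT*.

[17] Oliveira, R. I., Orenstein, P., and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. Preprint.

[18] Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 75(2).

[19] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

[20] Sun, Q. (2021). Do we need to estimate the variance in robust mean estimation? Preprint.

[21] van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

[22] Wang, W. and Zhao, L. H. (2003). Nonparametric tests for the mean of a non-negative population. *Journal of Statistical Planning and Inference*, 110.

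[23] *Finite-sample bounds for mean estimation with an estimated scale* (2026). arXiv:2612.09049.

## A Proofs of the results

***Proof of Lemma 2.*** Let $e_j$ be the $j$th elementary symmetric polynomial, and put $S_j:=e_j(E)/\binom nj$, so that $S_0=1$. Then

$$
e^{I_E(t)}=\sum_j\binom njt^j(1-t)^{n-j}S_j\le\max_jS_j.
$$

Writing $E_{-i}$ for $E$ without its $i$th coordinate, we have

$$
(n-j)\binom nj(S_{j+1}-S_j)=\sum_i(E_i-1)\,e_j(E_{-i}).
$$

Let $J_j$ be the indicator that $S_0,\dots,S_j$ are all below $1/\delta$. It is non-increasing in each $E_i$, so Chebyshev's association inequality gives $\mathbf E[(E_i-1)J_j\mid E_{-i}]\le0$. Thus $\mathbf E[J_j(S_{j+1}-S_j)]\le0$. The variable $1+\sum_{j<n}J_j(S_{j+1}-S_j)$ therefore has mean at most 1. It equals the first $S_j$ that reaches $1/\delta$, or $S_n$ if none does. Markov's inequality proves the first claim.

For the second, let $t$ maximize $I_E$. Since $I_E(t)\ge I_E(0)=0$, the weights $w_i:=1/(n(1-t+tE_i))$ are finite, and $\prod_i(nw_i)=e^{-I_E(t)}>\delta$. First-order optimality gives $\sum_iw_i(1-t'+t'E_i)\le1$ for all $t'\in[0,1]$. Take $t'=0$ and $t'=1$. □

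***Proof of Theorem 3.*** If $\sigma=0$, then $T_{\delta,\delta'}=\mu$ almost surely. Otherwise put $m=\mu-\sigma/c$ and $s=\lambda\sigma/c$. Then

$$
\mathbf E(X-m)^2=s^2,\qquad m+\lambda s=\mu+c\sigma. \tag{6}
$$

Apply Lemma 2 to $E_i=(X_i-m)_+^2/s^2$. With probability at least $1-\delta$ it supplies weights showing that $T_{\delta,\delta'}\le m+\lambda s$. This is the first bound.

For the second, take $w\in\mathcal W_\delta$ and $w'\in\mathcal W_{\delta'}$. By AM–GM, $\sum_i\sqrt{w_iw_i'}\ge1/\lambda$. For any $m<m'$, Cauchy–Schwarz gives

$$
\begin{aligned}
\frac{m'-m}{\lambda}
&\le\sum_i\sqrt{w_iw_i'}\,\big[(x_i-m)_++(m'-x_i)_+\big]\\
&\le\Big(\sum_iw_i(x_i-m)_+^2\Big)^{1/2}+\Big(\sum_iw_i'(m'-x_i)_+^2\Big)^{1/2}.
\end{aligned}
$$

The inequality between the outer terms also holds when $m'\le m$. Rearranging and optimizing shows that $T_{\delta,\delta'}(x)\ge-T_{\delta',\delta}(-x)$. Now apply the first bound to $T_{\delta',\delta}$ and the sample $-X_1,\dots,-X_n$. □

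For Theorem 4 we need a refinement of Lemma 2 for bounded variables.

**Lemma 9.** *Fix $a_0\in(0,1/2)$ and $B\ge1$. There is a constant $C$ such that, for i.i.d. $E_i\in[0,B]$ with mean at most 1 and every $k\ge1$,*

$$
\mathbf P\Big\{\max_{a_0\le t\le1-a_0}I_E(t)\ge k\Big\}\le\frac{Ce^{-k}}{\sqrt k}.
$$

*Proof.* All constants depend only on $a_0$ and $B$. Put $y_i=E_i-\mathbf EE_i\in[-1,B]$ and $v=n\mathbf Ey_1^2$. Since $y_i\ge E_i-1$, it suffices to treat $I(t):=\sum_i\log(1+ty_i)$. We may assume $v>0$.

On the relevant range, $\log(1+ty)\le t(y-\beta y^2)$ for a constant $\beta>0$. The event thus implies $\sum_i(y_i-\beta y_i^2)\ge k$. This sum has bounded terms, mean $-\beta v$ and variance $O(v)$. By Bennett's inequality, the probability is at most

$$
\exp\Big(-\frac{k+\beta v}{C}\log\Big(1+\frac{k+\beta v}{Cv}\Big)\Big).
$$

This is at most $e^{-2k}$ when $v/k$ is sufficiently small or sufficiently large. We may therefore assume $v\asymp k$.

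By Bernstein's inequality, $\sum_iy_i^2\le Ck$ outside an event of probability $e^{-2k}$, and then $|I''|=O(k)$ on $[a_0,1-a_0]$. Let $(t_j)$ divide this interval into $\lceil\sqrt k\rceil$ equal parts, endpoints included. A maximizer of $I$ is an endpoint or a critical point. Hence $\max I\ge k$ implies $I(t_j)>k-C_1$ for some $j$.

Define the probability measure $\mathbf Q_t$ by $d\mathbf Q_t=e^{I(t)}d\mathbf P$. Under $\mathbf Q_t$, the variable $I(t)$ is a sum of bounded i.i.d. terms, with mean

$$
J(t)=n\mathbf E[(1+ty_1)\log(1+ty_1)].
$$

Its variance $\varsigma^2$ is of order $k$, because the density $1+ty$ is bounded above and below and $y\mapsto\log(1+ty)$ is bi-Lipschitz. For such a sum, the non-uniform Berry–Esseen theorem [19, Ch. 5] gives

$$
\big|\mathbf Q_t\{I(t)\le J(t)+\varsigma y\}-\Phi(y)\big|\le\frac{C}{\varsigma(1+|y|)^3},\qquad y\in\mathbb R.
$$

Consequently, for every real $u$,

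$$
\mathbf Q_t\{u<I(t)\le u+1\}\le\frac{Ck^{-1/2}}{1+(u-J(t))^2/k}.
$$

Since $J'(t)=n\mathbf E[y_1\log(1+ty_1)]\ge k/C$, the values $J(t_j)$ are separated by at least a constant multiple of $\sqrt k$. Summing the last display over $j$ therefore gives $O(k^{-1/2})$, uniformly in $u$. Changing measure back,

$$
\sum_j\mathbf P\{I(t_j)>k-C_1\}\le\frac C{\sqrt k}\sum_{i\ge0}e^{-(k-C_1+i)}=O\big(e^{-k}/\sqrt k\big).\qquad\square
$$

***Proof of Theorem 4.*** (a) Put $\lambda=\sqrt{1+c^2}$ and $k=n\log\lambda$, so that $k\asymp nc^2$. If $k<1$, then $\pi_n(c)$ is bounded below and the sample mean suffices. Assume $k\ge1$, and set $a_0=10^{-5}$ and $B=2/a_0^2$. Let $\mathcal B$ be the set of $E\in[0,\infty)^n$ such that

$$
\max_{0\le t\le1}I_E(t)\ge\tfrac65k\qquad\text{or}\qquad\max_{a_0\le t\le1-a_0}I_{E\wedge B}(t)\ge k.
$$

This set is closed, increasing, and does not contain 0. By Lemmas 2 and 9, a vector of i.i.d. non-negative variables with mean at most 1 lies in $\mathcal B$ with probability $O(\pi_n(c))$.

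*Claim.* If $a\in(0,1)$ and $a\sqrt{E_i}+(1-a)\sqrt{E_i'}\ge\lambda$ for all $i$, then $E\in\mathcal B$ or $E'\in\mathcal B$.

Suppose first that $a\in[a_0,1-a_0]$. By Cauchy–Schwarz,

$$
(1-a+aE_i)\big(a+(1-a)E_i'\big)\ge\lambda^2.
$$

This remains true after truncation at $B$, since $a_0^2B=2\ge\lambda^2$. Hence $I_{E\wedge B}(a)+I_{E'\wedge B}(1-a)\ge2k$, which proves the claim in this case.

By symmetry, the remaining case is $a<a_0$. Put $t=10a/(3(1-a))$. For fixed $i$, write $\sqrt{E_i}=\lambda(1+y)$ and $\sqrt{E_i'}=\lambda v$. Then $v\ge1-ay/(1-a)$. Using $v^2\ge2v-1$, we obtain

$$
F:=\tfrac16+\tfrac56v^2\ge\max\{\tfrac16,\ 1-ty/2\},\qquad 1-t+tE_i\ge1+2ty+ty^2.
$$

If $ty\le1/4$, Bernoulli's inequality gives

$$
F^4(1-t+tE_i)\ge(1-2ty)(1+2ty+ty^2)=1+ty^2(1-4t-2ty)\ge1.
$$

If $ty>1/4$, the product is again at least 1, since $ty^2>1/(16t)>6^4$.

Now let $t'=5/(5+\lambda^2)$. Then

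$$
1-t'+t'E_i'=\frac{6\lambda^2}{5+\lambda^2}F\ge\lambda^{3/2}F,
$$

because $6u^{1/4}\ge5+u$ on $[1,2]$ by concavity. Taking logarithms and summing gives $4I_{E'}(t')+I_E(t)\ge6k$. One of $I_{E'}(t')$ and $I_E(t)$ is thus at least $6k/5$, and the claim is proved.

Define

$$
T(x):=\inf\Big\{m+\lambda s:\ m\in\mathbb R,\ s>0,\ \big((x_i-m)_+^2/s^2\big)_{i\le n}\notin\mathcal B\Big\}.
$$

This is monotone, equivariant, upper semicontinuous, and at most $\max_ix_i$. If $m+\lambda s\le m'-\lambda s'$, then the vectors with entries $(x_i-m)_+^2/s^2$ and $(m'-x_i)_+^2/s'^2$ satisfy the hypothesis of the claim with $a=s/(s+s')$. They cannot both lie outside $\mathcal B$. Therefore $T(x)\ge-T(-x)\ge\min_ix_i$, which settles the case $\sigma=0$.

For $\sigma>0$, the choice (6) gives $\mathbf P\{T>\mu+c\sigma\}=O(\pi_n(c))$. Applying this to the negated sample bounds the other tail.

(b) Take $c'>c$. Consider the two laws on $\{\pm\sqrt{1+c'^2}\}$ with means $c'$ and $-c'$. Both have variance 1, and no estimate is within $c$ of both means. A sample whose signs sum to $S$ has probability

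$$
2^{-n}(1+c'^2)^{-n/2}\exp(\pm S\operatorname{arsinh}c')
$$

under these laws. Summing the smaller value over all samples shows that the two failure probabilities add up to at least $(1+c'^2)^{-n/2}\,\mathbf Ee^{-c'|S_n|}$, where $S_n$ is a simple random walk. Since $1/c\ge1$, the usual estimate for central binomial coefficients gives

$$
\mathbf Ee^{-c|S_n|}\ge e^{-1}\mathbf P\{|S_n|\le1/c\}\ge\frac1{C(1+c\sqrt n)}.
$$

Taking $c'$ close to $c$ finishes the proof. □

***Proof of Theorem 6.*** Clearly (ii) implies (iii).

Assume (iii), and suppose $|\mu(P)-\mu(P')|>r(P)+r(P')$. Thresholding $T_n$ then tests $P$ against $P'$ with both error exponents at least ε. By Chernoff's theorem [5], the smallest possible sum of the two error probabilities has exponent $D(P,P')$. Hence $D(P,P')\ge\varepsilon$, which is (i). This argument applies to any radius function $r$.

Assume (i). Given $\varphi,\varphi'\in\mathcal F$, put $f(y)=y+\varphi(y)$ and $g(y)=y-\varphi'(y)$, where the prime only labels a second member of $\mathcal F$. The convex function $f$ has a minimizer α, and the concave function $g$ has a maximizer β. Let $w,w'$ range over positive vectors with sum at most 1 and with $\prod_i(nw_i)$ and $\prod_i(nw_i')$ greater than $e^{-n\varepsilon}$. Define

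$$
U=\sum_iw_if(x_i\vee\alpha)+\Big(1-\sum_iw_i\Big)f(\alpha),
$$

$$
V=\sum_iw_i'g(x_i\wedge\beta)+\Big(1-\sum_iw_i'\Big)g(\beta).
$$

We show that $V\le U$ for all these choices. If $\beta\le\alpha$, then

$$
V\le g(\beta)\le\beta\le\alpha\le f(\alpha)\le U.
$$

Otherwise let $y_i=(x_i\vee\alpha)\wedge\beta$. Let $Q$ put mass $w_i$ at each $y_i$ and the rest at α. Let $Q'$ put mass $w_i'$ at each $y_i$ and the rest at β. By superadditivity of the geometric mean and AM–GM,

$$
\sum_yQ(y)^tQ'(y)^{1-t}\ge\sum_iw_i^t(w_i')^{1-t}\ge\Big(\prod_inw_i\Big)^{t/n}\Big(\prod_inw_i'\Big)^{(1-t)/n}.
$$

Hence $D(Q,Q')<\varepsilon$. Since $f$ is non-decreasing on $[\alpha,\infty)$ and $g$ is non-decreasing on $(-\infty,\beta]$, condition (i) gives

$$
V\le\mathbf E_{Q'}g\le\mu(Q')-r(Q')\le\mu(Q)+r(Q)\le\mathbf E_Qf\le U.
$$

Set $T_n(x):=\inf_{\varphi,w}U$. This is finite, monotone and upper semicontinuous. It is equivariant under the stated closure condition.

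Fix φ with $\mathbf E_P\varphi<\infty$, and apply Lemma 2 to

$$
E_i=\frac{f(X_i\vee\alpha)-f(\alpha)}{\mathbf E_Pf-f(\alpha)},
$$

reading $0/0$ as 0. With probability at least $1-e^{-n\varepsilon}$ we obtain $T_n\le\mathbf E_Pf$. Let $\mathbf E_P\varphi\downarrow r(P)$. The failure events increase to $\{T_n>\mu+r(P)\}$, which proves the first bound in (4). The same argument for $V$, together with $T_n\ge\sup V$, proves the second. □

***Proof of Theorem 7.*** Since $q>2$,

$$
G_b(u)\le\frac{(1-u)^2}{1+u}\le4H_{1/2}(u),
$$

so $a_p\le4^{1/q}$. We shall also use the identity

$$
\inf_{0<b<1}\big\{b^{1-p}N^p+(1-b)^{1-p}N'^p\big\}=(N+N')^p,\qquad N,N'\ge0. \tag{7}
$$

*Upper bound.* Since $\tau_p\le\nu$, Theorem 6 and (3) reduce the task to checking condition (i) for $r=(a_p+o(1))\varepsilon^{1/q}\tau_p$. Suppose $D(P,P')<\varepsilon$. Then, for all $t\in(0,1)$,

$$
\sum_yP(y)H_t\Big(\frac{P'(y)}{P(y)}\Big)=1-\sum_yP(y)^tP'(y)^{1-t}<\varepsilon, \tag{8}
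$$

where terms with a zero mass are defined by continuity. Taking $t=1/2$ gives $\|P-P'\|_1=O(\sqrt\varepsilon)$.

If both scales vanish, the laws are the same point mass. Otherwise normalize so that $\tau_p(P)+\tau_p(P')=1$ and the optimal centre of $P'$ is 0. Let $m$ be the optimal centre of $P$, and let $N,N'$ be the values of $\|X\|_p$ under $P,P'$. For small ε the measure $P\wedge P'$ has mass at least $1/2$. Minkowski's inequality for this measure gives $|m|\le2$, and so $N\le3$.

Put $\chi(y)=\operatorname{sign}(y)|y|^{p-1}$. We have $\mathbf E_{P'}\chi=0$, so Hölder's inequality yields

$$
|\mathbf E_P\chi|\le(N^p+N'^p)^{1/q}\|P-P'\|_1^{1/p}=o(1).
$$

By convexity, $N^p\le\tau_p(P)^p+pm\,\mathbf E_P\chi$. Thus $N+N'\le1+o(1)$, uniformly over the pair. Another application of Hölder's inequality gives

$$
|\mu(P)-\mu(P')|\le\big(b^{1-p}N^p+(1-b)^{1-p}N'^p\big)^{1/p}\Big(\sum_yP(y)\,G_b\Big(\frac{P'(y)}{P(y)}\Big)\Big)^{1/q}.
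$$

By (8), the last factor is at most $a_p\varepsilon^{1/q}$ for every $b$. Now use (7).

*Lower bound.* Fix $0<\alpha<a_p^q$. There is a $b$ such that each $t\in[0,1]$ admits a $u\neq1$ with $G_b(u)-\alpha H_t(u)>0$. At the endpoints this holds because $H_0=H_1=0$. The expression is continuous and convex in $t$. Compactness and the minimax theorem therefore give finitely many $u_j$ and weights $\omega_j>0$ with

$$
\Gamma:=\sum_j\omega_jG_b(u_j)>\alpha\max_t\sum_j\omega_jH_t(u_j).
$$

Set $\zeta=\alpha\varepsilon/\Gamma$ and $y_j=G_b(u_j)/(1-u_j)$. Let $P$ and $P'$ put masses $\zeta\omega_j$ and $\zeta\omega_ju_j$ at $y_j$, and their remaining mass at 0. For small ε,

$$
D(P,P')\le\zeta\max_t\sum_j\omega_jH_t(u_j)+O(\zeta^2)<\varepsilon.
$$

Direct calculation gives

$$
\mu(P)-\mu(P')=\alpha\varepsilon=b^{1-p}N^p+(1-b)^{1-p}N'^p.
$$

Both means are $O(\varepsilon)$, so (7) implies $\nu(P)+\nu(P')\le(\alpha\varepsilon)^{1/p}+O(\varepsilon)$. The testing argument in the proof of Theorem 6 now gives $A_p(\varepsilon)\ge(\alpha^{1/q}-o(1))\varepsilon^{1/q}$. Let $\alpha\uparrow a_p^q$.

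*Known scale.* Let $K=(p-1)^{p-1}(2-p)^{1-p/2}p^{-p/2}$ and

$$
\psi(y)=\operatorname{sign}(y)\log(1+|y|+K|y|^p).
$$

Weighted AM–GM gives $2K|y|^p+K^2|y|^{2p}\ge y^2$, and hence $e^{\psi(y)}\le1+y+K|y|^p$ for all $y$. By Markov's inequality, the root θ of $\sum_i\psi((X_i-\theta)/s)$ errs by more than $r$ in a given direction with probability at most

$$
\exp\big(n[-r/s+K(\nu+r)^p/s^p]\big).
$$

Some $s>0$ makes this at most $e^{-n\varepsilon}$ as soon as

$$
r\ge\min_{s>0}\{\varepsilon s+K(\nu+r)^ps^{1-p}\}=\kappa_p(\nu+r)\varepsilon^{1/q}.
$$

This gives the stated radius.

*Strict inequality.* Take the single value $u=e^{-2\theta}$ with $\theta>0$. Write $\gamma=\cosh\theta$ and $S=(\sinh\theta)/\theta$. Optimizing over $b$ by (7), and over $t$ by differentiation, gives

$$
a_p^q\ge\frac{(\sinh\theta/\cosh(\theta/p))^q}{\gamma+S\log S-S}. \tag{9}
$$

The choice $\theta=2$ gives the numerical bound quoted for $p=3/2$. For general $p$, we first check that

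$$
S\log S-S+1<\frac{(\gamma-1)^2}{\gamma+1}.
$$

If $\gamma<17$, comparing power series gives $S-1\le(\gamma-1)/3$, so the left side is at most $(S-1)^2/2\le(\gamma-1)^2/18$. If $\gamma\ge17$, then $S\ge4$ and $S\log S\le S\theta<\gamma$, so the left side is less than $\gamma-3$. In both cases the inequality follows.

The denominator in (9) is therefore less than $2\gamma(\gamma-1)/(\gamma+1)$. By log-convexity of cosh,

$$
\cosh(\theta/p)^q\le\cosh(\theta/2)^2\gamma^{q-2}=\tfrac12(\gamma+1)\gamma^{q-2}.
$$

Hence $a_p^q>(\gamma^2-1)^{q/2}/(\gamma^{q-1}(\gamma-1))$. At $\gamma=1/(p-1)$ the right side equals $\kappa_p^q$. □

***Proof of Theorem 8.*** By Theorem 3 and a union bound, with probability at least $1-2\delta$ we have $\widehat L(h^*)\le L(h^*)+c\sigma(h^*)$ and

$$
T_{\delta,\delta/M}\big(g_j(z_1),\dots,g_j(z_n)\big)\ge\mathbf Eg_j-c\operatorname{sd}(g_j)\qquad\text{for all }j.
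$$

Let $g_j$ be a bracket for $\widehat h$, and put $d=l(\widehat h;\cdot)-g_j$. Monotonicity gives

$$
\widehat L(\widehat h)\ge L(\widehat h)-c\sigma(\widehat h)-\big(\mathbf Ed+c\operatorname{sd}(d)\big).
$$

By Cauchy–Schwarz, $\mathbf Ed+c\operatorname{sd}(d)\le\eta\sqrt{1+c^2}$. This proves (5).

For the lower bounds, let the loss of candidate $j$ be the $j$th coordinate of $z$. Choose ξ with $(1-\xi)^n=2/M$. Under $\mathbf P_0$, let all coordinates be independent Bernoulli(ξ). Define $\mathbf P_j$ in the same way, except that coordinate $j$ is always 0. Since $\xi/(1-\xi)>c^2$, any choice other than $j$ violates (5) under $\mathbf P_j$. On samples of size $n$ we have $\mathbf P_j\le(M/2)\mathbf P_0$, so

$$
\frac1M\sum_j\mathbf P_j\{\widehat h=j\}\le\frac12.
$$

With two candidates, use the non-negative losses $\sqrt{1+c'^2}\pm X$, where $X$ has one of the two laws from the proof of Theorem 4(b). Both losses have variance 1, and their means differ by $2c'>2c$. Satisfying (5) requires identifying the law of $X$, so the bound from that proof applies. □
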